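## NONSMOOTH SEQUENTIAL ANALYSIS IN THE ASPLUND TOPOLOGY OF A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Sequential limits of Fréchet $\varepsilon$-subgradients have a calculus for all Lipschitz functions only in Asplund spaces. We show that the Asplund assumption can be exchanged for a semicontinuity assumption on the functions. Every Banach space carries an *Asplund topology*, which lies between its weak and norm topologies. For functions lower semicontinuous in it, Ioffe's approximate subdifferential is the topological upper limit of Fréchet $\varepsilon$-subdifferentials. Among locally convex topologies coarser than the norm topology, it is the finest with this property. On subspaces of weakly compactly generated spaces, hence on all separable spaces, we prove the exact extremal principle and the intersection, sum, and chain rules for the sequential constructions. These hold under the usual qualification and compact epi-Lipschitz conditions, for a class of sets that contains the closed convex sets and the epigraphs of weakly lower semicontinuous Lipschitz functions. Such a function may have no Fréchet subgradient at any point.

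### 1. INTRODUCTION

There are two main nonconvex theories of generalized differentiation in infinite dimensions. Ioffe's approximate subdifferentials [12, 13] are built from restrictions to finite dimensional subspaces and weak-star limits of nets, and they work in every Banach space. The smaller constructions of Kruger and Mordukhovich [17] use weak-star limits of sequences of Fréchet $\varepsilon$-subgradients. Mordukhovich and Shao [19] proved that these sequential constructions have a full calculus in Asplund spaces.

For arbitrary functions and sets the Asplund property is also necessary. It follows from the Fréchet extremal principle [20], from nonemptiness of the sequential subdifferential of Lipschitz functions [10], and from the nonconvex Bishop–Phelps theorem with $\varepsilon$-normals [11]. This excludes $\ell^1$, $L^1$, $C[0,1]$, $C^1[0,1]$, and $W^{1,1}$. In such spaces one has rules with a smooth term [21], results for classes close to convex functions [22], and theories in which the Fréchet constructions are replaced by larger ones [9, 15].

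The standard counterexample, the negative of a rough norm, is far from being weakly lower semicontinuous (l.s.c.). On the other hand, convex analysis is a theory of Fréchet subgradients that needs no assumption on the space. The nonconvex separation and Bishop–Phelps theorems of [19] thus contain the classical ones only in Asplund spaces. It is natural to ask what convex functions on Banach spaces have in common with l.s.c. functions on Asplund spaces.

Both are l.s.c. in the topology $\mathfrak a$ generated by the bounded linear operators from the given space into Asplund spaces. We call $\mathfrak a$ the *Asplund topology*. Every weakly l.s.c. function is $\mathfrak a$-l.s.c. Our main results are the following.

(A) In every Banach space, the approximate subdifferential of a function that is $\mathfrak a$-l.s.c. on bounded sets is the topological upper limit of its Fréchet $\varepsilon$-subdifferentials. Such functions obey a weak-star fuzzy sum rule and a mean value inequality with $\varepsilon$-subgradients. This gives one density theorem that contains both the Bishop–Phelps theorem on support points and its nonconvex version in [19].

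(B) In subspaces of weakly compactly generated (WCG) spaces, the exact extremal principle and the intersection, sum, and chain rules hold for the unchanged sequential constructions. We assume the usual qualification and compact epi-Lipschitz conditions, and that the sets, graphs, and epigraphs involved are *admissible*. Convex sets, weakly closed compactly epi-Lipschitzian sets, epigraphs of $\mathfrak a$-l.s.c. Lipschitz functions, and their images under $C^1$ diffeomorphisms are admissible. In an Asplund space every closed set is admissible.

(C) Among locally convex topologies coarser than the norm topology, $\mathfrak a$ is the finest for which the representation in (A) holds. We also determine exactly for which spaces and topologies Clarke's generalized gradient of an l.s.c. Lipschitz function is generated by sequential limits. For the weak topology the condition is weak-star sequential compactness of the dual ball. For the weak-star topology of $Z^*$ it is that $Z$ contains no copy of $\ell^1$.

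The method of [19] rests on a norm fuzzy sum rule with exact Fréchet subgradients, and it cannot be used here. Indeed, we construct a weakly l.s.c. Lipschitz function on $\ell^1$ that is nowhere Fréchet subdifferentiable. The parameter $\varepsilon>0$ in the original definition [17] is therefore essential. Statement (B) does not recover the exact rules of [19] in Asplund spaces that are not subspaces of WCG spaces. Some restriction of this kind is unavoidable, since the sum rule for weakly l.s.c. Lipschitz functions can fail on the product of $\ell^1$ and an Asplund space.

Section 2 collects definitions and known facts. Section 3 proves (A). Section 4 treats admissible sets, and Section 5 proves (B). Section 6 proves (C), and Section 7 contains the counterexamples.

All spaces are real Banach spaces. We write $B$ and $B^*$ for closed unit balls, $B_r(x)$ for $x+rB$, and $\mathrm{cl}^*$ for weak-star closure. Products carry the maximum norm unless stated otherwise. Functions take values in $(-\infty,\infty]$, and $\delta(\cdot,\Omega)$ is the indicator function of $\Omega$. For $\bar x\in\operatorname{dom}\varphi$ we put
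$$U_\gamma(\varphi,\bar x):=\{x\in B_\gamma(\bar x)\mid |\varphi(x)-\varphi(\bar x)|\le\gamma\}.$$
The letter $\tau$ denotes a locally convex topology coarser than the norm topology. Semicontinuity in $\tau$ is always meant topologically, not sequentially.

### 2. BASIC DEFINITIONS AND PRELIMINARIES

For $\varepsilon\ge0$ and $x\in\operatorname{dom}\varphi$, the Fréchet $\varepsilon$-subdifferential is
$$\tilde\partial_\varepsilon\varphi(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{h\to0}\frac{\varphi(x+h)-\varphi(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$
Put $\hat\partial:=\tilde\partial_0$ and $\hat N_\varepsilon(x;\Omega):=\tilde\partial_\varepsilon\delta(x,\Omega)$. The *normal cone* $N(\bar x;\Omega)$ to a closed set consists of the weak-star limits of sequences $x_k^*\in\hat N_{\varepsilon_k}(x_k;\Omega)$ with $\varepsilon_k\downarrow0$ and $x_k\to\bar x$ in $\Omega$.

The *subdifferential* $\partial\varphi(\bar x)$ and the *singular subdifferential* $\partial^\infty\varphi(\bar x)$ consist of those $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, belongs to $N((\bar x,\varphi(\bar x));\operatorname{epi}\varphi)$. The *coderivative* $D^*\Phi(\bar x)(y^*)$ consists of those $x^*$ with $(x^*,-y^*)\in N((\bar x,\Phi(\bar x));\operatorname{gph}\Phi)$. For l.s.c. $\varphi$ on any Banach space, $\partial\varphi(\bar x)$ is the set of weak-star limits of sequences $x_k^*\in\tilde\partial_{\varepsilon_k}\varphi(x_k)$ with $\varepsilon_k\downarrow0$, $x_k\to\bar x$, and $\varphi(x_k)\to\varphi(\bar x)$; see [19, (2.12)].

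Let $L\subset X$ be a finite dimensional subspace. Write $x^*\in\partial_L\varphi(\bar x)$ if for every $\gamma>0$ there is $a\in U_\gamma(\varphi,\bar x)$ such that
$$\varphi(a+l)\ge\varphi(a)+\langle x^*,l\rangle-\gamma\|l\|\quad\text{for all sufficiently small } l\in L.\tag{2.1}$$
In these terms Ioffe's *approximate subdifferential* and the *nucleus* of his $G$-normal cone [12, 13] are
$$\partial_A\varphi(\bar x):=\bigcap_L\partial_L\varphi(\bar x),\qquad \check N_G(\bar x;\Omega):=\bigcup_{\lambda>0}\lambda\,\partial_A\operatorname{dist}(\bar x,\Omega).$$

Several properties follow at once from (2.1). The set $\partial_A\varphi(\bar x)$ is weak-star closed, is positively homogeneous in $\varphi$, and contains $0$ at a local minimizer. Also
$$\bigcap_{\gamma>0}\mathrm{cl}^*\bigcup\{\tilde\partial_\gamma\varphi(x)\mid x\in U_\gamma(\varphi,\bar x)\}\subset\partial_A\varphi(\bar x).\tag{2.2}$$
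If $\varphi$ is Lipschitz with modulus $m$ around $\bar x$, then $\partial_A\varphi(\bar x)\subset mB^*$. In that case $\partial_A\varphi(\bar x)$ contains every weak-star cluster point of a sequence $x_k^*\in\partial_A\varphi(x_k)$ with $x_k\to\bar x$.

We denote Clarke's constructions by $\partial_C$ and $N_C$. Besides Ekeland's principle [7], we use the following known results.

**2.1. Proposition.** (i) [8, 23] *A Lipschitz function on an Asplund space is Fréchet subdifferentiable on a dense set.*

(ii) [12, 13] *For functions Lipschitz around $\bar x$ in any Banach space,*
$$\partial_C\varphi(\bar x)=\mathrm{cl}^*\operatorname{co}\partial_A\varphi(\bar x)\ne\emptyset,\qquad \partial_A(\varphi_1+\varphi_2)(\bar x)\subset\partial_A\varphi_1(\bar x)+\partial_A\varphi_2(\bar x).$$

(iii) [1] *Let $X$ be a subspace of a WCG space and let $S_1\supset S_2\supset\cdots$ be bounded subsets of $X^*$. Then every point of $\bigcap_k\mathrm{cl}^*S_k$ is the weak-star limit of a sequence $x_k^*\in S_k$.*

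(iv) [25], [5, Chapter 5] *A bounded linear operator $J$ factors through an Asplund space if every nonempty subset of $J^*(B^*)$ has nonempty weak-star slices of arbitrarily small diameter.*

**2.2. Definition.** A seminorm $q$ on $X$ is an *Asplund seminorm* if $q\le\|T\cdot\|$ for some bounded linear operator $T$ from $X$ into an Asplund space. The *Asplund topology* $\mathfrak a$ is the topology generated by these seminorms.

Finite products and closed subspaces of Asplund spaces are Asplund. Hence the $\mathfrak a$-continuous seminorms are exactly the Asplund seminorms, and $\mathfrak a$ is the norm topology if and only if $X$ is Asplund. The topology $\mathfrak a$ contains the weak topology and is compatible with finite products. Every bounded linear operator is continuous for the Asplund topologies.

We need semicontinuity only up to first order. The next definition is modeled on approximate convexity [22].

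**2.3. Definition.** A function $\varphi$ is *approximately $\tau$-l.s.c.* at $\bar x\in\operatorname{dom}\varphi$ if for every $\varepsilon>0$ there is $R>0$ such that
$$\big(\varphi+\varepsilon\|\cdot-u\|\big)\big|_{B_R(\bar x)}\ \text{ is $\tau$-l.s.c. at } u\quad\text{for every } u\in B_R(\bar x).\tag{2.3}$$

Property (2.3) passes to smaller $R$ and implies that $\varphi$ is norm l.s.c. on $B_R(\bar x)$. It holds if the restriction of $\varphi$ to a ball around $\bar x$ is $\tau$-l.s.c.

**2.4. Proposition.** *The functions approximately $\mathfrak a$-l.s.c. at $\bar x$ include those strictly differentiable at $\bar x$. They are stable under positive multiples and under finite sums, maxima, and minima. If $\Phi:X\to Y$ is strictly differentiable at $\bar x$, and $\varphi$ is Lipschitz around $\Phi(\bar x)$ and approximately $\mathfrak a$-l.s.c. there, then $\varphi\circ\Phi$ is approximately $\mathfrak a$-l.s.c. at $\bar x$.*

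*Proof.* The stability assertions are immediate, and the first assertion is a special case of the last. Let $m$ be a Lipschitz modulus of $\varphi$, let $A:=\Phi'(\bar x)$, and put $y:=\Phi(u)+A(x-u)$. For $x,u$ in a small ball around $\bar x$, the point $y$ is close to $\Phi(\bar x)$ and $\|\Phi(x)-y\|\le\varepsilon\|x-u\|$. Thus
$$\varphi(\Phi(x))+(m+\|A\|)\varepsilon\|x-u\|\ge\varphi(y)+\varepsilon\|y-\Phi(u)\|.$$
It remains to note that $y\to\Phi(u)$ in $\mathfrak a$ when $x\to u$ in $\mathfrak a$. $\square$

**2.5. Examples.** The following functions are $\mathfrak a$-l.s.c. on bounded sets.

(a) On $C^1[0,1]$, take $\int_0^1f(t,x(t),\dot x(t))\,dt+\max_tg(t,x(t))$ with $f$ and $g$ locally Lipschitz. On bounded sets the first term is continuous for the $W^{1,2}$ norm. The second term is a supremum of weakly continuous functions.

(b) On $\ell^1$, take $\sum_n\theta(x_n)$ with $\theta\ge0$ l.s.c.

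(c) On $L^\infty[0,1]$, take any function that is l.s.c. along bounded, almost everywhere convergent sequences. On bounded sets it is l.s.c. for the $L^2$ norm.

### 3. FUZZY SUM RULE IN ARBITRARY BANACH SPACES

In this section we show that a subgradient along a finite dimensional subspace can be extended, up to a small error, to a Fréchet $\varepsilon$-subgradient on the whole space. The first lemma says that an Asplund seminorm can serve as a smooth penalty, however large it is.

**3.1. Lemma.** *Let $q$ be an Asplund seminorm on $X$, let $r,\gamma>0$, and let $f$ be l.s.c. on $rB$ with $f(0)=0$ and $\inf_{rB}(f+q)>-\gamma r$. Then there are $x$ and $x^*$ such that*
$$\|x\|<r,\qquad f(x)\le\gamma r,\qquad x^*\in\tilde\partial_{2\gamma}f(x),\qquad x^*\le q.$$

*Proof.* Let $q\le\|T\cdot\|$, where $T:X\to Y$ has dense range and $Y$ is Asplund. Then $q=\bar q\circ T$ for a seminorm $\bar q\le\|\cdot\|$ on $Y$. Put $\eta:=-\inf_{rB}(f+q)\ge0$ and fix $\sigma>0$ with $r':=(\eta+3\sigma)/\gamma<r$. Define
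$$F(y):=\inf_{x\in rB}\{f(x)+\gamma\|x\|+\bar q(Tx-y)\}.\tag{3.1}$$
This function is finite and satisfies $F\le\bar q$ and $|F(y)-F(y')|\le\bar q(y-y')$. By Proposition 2.1(i) there are $y\in\sigma B$ and $y^*\in\hat\partial F(y)$. Then $y^*\le\bar q$, so $x^*:=T^*y^*\le q$. Choose $s\in(0,r-r')$ such that
$$F(y+Th)\ge F(y)+\langle x^*,h\rangle-\tfrac\gamma2\|h\|\quad\forall h\in sB.\tag{3.2}$$

Let $0<\kappa<\min\{\sigma,\gamma s/2\}$ and let $x_0$ attain the infimum in (3.1) within $\kappa$. Then
$$f(x_0)+q(x_0)+\gamma\|x_0\|\le F(y)+\kappa+\bar q(y)\le3\sigma.$$
Hence $\|x_0\|\le r'$. We may therefore estimate $F(y+Th)$ by using the point $x_0+h$ in (3.1). Together with (3.2), this shows that
$$g(h):=f(x_0+h)-\langle x^*,h\rangle+\gamma\|x_0+h\|+\tfrac\gamma2\|h\|$$
satisfies $g(0)\le\inf_{sB}g+\kappa$.

Ekeland's principle gives $h_0$ with $\|h_0\|\le2\kappa/\gamma<s$ and $g(h_0)\le g(0)\le3\sigma$ that minimizes $g+\frac\gamma2\|\cdot-h_0\|$ on $sB$. The last function differs from $f(x_0+\cdot)-x^*$ by a function with Lipschitz modulus $2\gamma$. So $x^*\in\tilde\partial_{2\gamma}f(x)$ for $x:=x_0+h_0$, and $\|x\|<r$. Finally, $f(x)\le3\sigma+2\kappa\|x^*\|/\gamma$, which is less than $\gamma r$ when $\kappa$ is small enough. $\square$

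**3.2. Lemma.** *Let $q$ be an Asplund seminorm on $X$, let $L\subset X$ be finite dimensional, let $x^*\in X^*$, and let $r,\gamma>0$. Suppose that $f$ is l.s.c. on $rB$, $f(0)=0$, and*
$$f(h)+q(h-l)\ge\langle x^*,l\rangle-\gamma r/4\quad\forall h\in rB,\ l\in L\cap rB.\tag{3.3}$$
*Then there are $h$ with $\|h\|<r$ and $f(h)\le(\gamma+\|x^*\|)r$, and $u^*\in\tilde\partial_\gamma f(h)$ with $u^*\le q$ and $\|(u^*-x^*)|_L\|\le\gamma$.*

*Proof.* Apply Lemma 3.1 on $X\times L$, with $\gamma/2$ in place of $\gamma$, to the function $f(h)-\langle x^*,l\rangle$ and the seminorm $q(h-l)$. A linear functional dominated by this seminorm has the form $\langle u^*,h-l\rangle$ with $u^*\le q$. Varying $h$ alone gives $u^*\in\tilde\partial_\gamma f(h)$. Varying $l$ alone gives the estimate on $L$. $\square$

Semicontinuity supplies a seminorm satisfying (3.3).

**3.3. Lemma.** *Let $f$ be bounded below on $S\subset X$, let $C\subset S$ be norm compact, and let $g:C\to\mathbf R$ be continuous. Suppose that $\liminf f(x_\nu)>g(u)$ whenever a net $x_\nu$ in $S$ is $\tau$-convergent to a point $u\in C$. Then there is a $\tau$-continuous seminorm $q$ with*
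$$f(x)+q(x-u)\ge g(u)\quad\forall x\in S,\ u\in C.$$

*Proof.* Otherwise each $q$ in the directed set of $\tau$-continuous seminorms has a violating pair $(x_q,u_q)$. The numbers $q(x_q-u_q)$ are bounded by a constant $c$. If $q\ge kp$, then $p(x_q-u_q)\le c/k$, so $x_q-u_q\to0$ in $\tau$. Along a subnet $u_q\to u\in C$ in norm. Then $x_q\to u$ in $\tau$ and $\liminf f(x_q)\le g(u)$, a contradiction. $\square$

**3.4. Theorem.** *Let $X$ be a Banach space, let $\tau\subset\mathfrak a$, and let $\varphi_1,\dots,\varphi_n$ be approximately $\tau$-l.s.c. at $\bar x$. Let $L\subset X$ be finite dimensional and $x^*\in\partial_L(\varphi_1+\dots+\varphi_n)(\bar x)$. Then for every $\gamma>0$ there are $x_i\in U_\gamma(\varphi_i,\bar x)$ and $\tau$-continuous functionals $x_i^*\in\tilde\partial_\gamma\varphi_i(x_i)$ such that*
$$\|(x_1^*+\dots+x_n^*-x^*)|_L\|\le\gamma.$$

*Proof.* Put $\varphi:=\sum\varphi_i$ and $\varepsilon:=\gamma/(8n+8)$. Choose $R\le\gamma$ so that every $\varphi_i$ satisfies (2.3) and $\varphi_i\ge\varphi_i(\bar x)-\varepsilon$ on $B_R(\bar x)$. By (2.1) there are $a\in B_{R/2}(\bar x)$ with $\varphi(a)\le\varphi(\bar x)+\varepsilon$ and $r\in(0,R/2]$ such that
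$$\varphi(a+l)-\varphi(a)\ge\langle x^*,l\rangle-\varepsilon\|l\|\quad\forall l\in L\cap rB.$$
Decrease $r$ so that $(\gamma+\|x^*\|)r\le\varepsilon$. On $X^n$ consider
$$f(h_1,\dots,h_n):=\sum_i[\varphi_i(a+h_i)-\varphi_i(a)].$$

Suppose that a net in the ball $rB$ of $X^n$ converges coordinatewise in $\tau$ to $(l,\dots,l)$, where $l\in L\cap rB$. Since $\|h_i-l\|\le2r$, property (2.3) shows that the lower limit of $f$ along this net is at least
$$\varphi(a+l)-\varphi(a)-2n\varepsilon r>\langle x^*,l\rangle-\gamma r/4.$$
Identify $L$ isometrically with the diagonal of $L^n$, and identify $x^*$ with the functional $h\mapsto\langle x^*,h_1\rangle$. Lemma 3.3 gives a seminorm $q$ on $X^n$ that satisfies (3.3) and is continuous in the product topology $\tau^n$. It is an Asplund seminorm because $\tau\subset\mathfrak a$.

Lemma 3.2 now provides $h$ and $u^*=(x_1^*,\dots,x_n^*)\le q$. Put $x_i:=a+h_i\in B_R(\bar x)$. Each $x_i^*$ is $\tau$-continuous and belongs to $\tilde\partial_\gamma\varphi_i(x_i)$, and the estimate on $L$ holds. Finally, $\sum\varphi_i(x_i)\le\varphi(\bar x)+2\varepsilon$. With the lower bounds on the $\varphi_i$, this gives $|\varphi_i(x_i)-\varphi_i(\bar x)|\le(n+1)\varepsilon\le\gamma$. $\square$

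Taking $n=1$ and using (2.2), we obtain the basic representation.

**3.5. Corollary.** *If $X$ is a Banach space and $\varphi$ is approximately $\mathfrak a$-l.s.c. at $\bar x$, then*
$$\partial_A\varphi(\bar x)=\bigcap_{\gamma>0}\mathrm{cl}^*\bigcup\{\tilde\partial_\gamma\varphi(x)\mid x\in U_\gamma(\varphi,\bar x)\}.\tag{3.4}$$

**3.6. Corollary.** *Let $X$ be a Banach space and let $\varepsilon>0$.*

(i) *Let $\varphi$ be $\mathfrak a$-l.s.c. on bounded sets, $a\in\operatorname{dom}\varphi$, $b\ne a$, and $\mu<\varphi(b)-\varphi(a)$. Then there are $x\in[a,b]+\varepsilon B$ and $x^*\in\tilde\partial_\varepsilon\varphi(x)$ with $\langle x^*,b-a\rangle>\mu$.*

(ii) *Let $\Omega$ meet every closed ball in an $\mathfrak a$-closed set. Then within distance $\varepsilon$ of every boundary point of $\Omega$ there is $x\in\Omega$ such that $\hat N_\varepsilon(x;\Omega)$ contains a functional of norm one.*

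*Proof.* (i) Let $\psi(t):=\varphi(a+t(b-a))$. By the mean value inequality on the line [19, Corollary 8.4], there are $t$ arbitrarily close to $[0,1]$ and $s\in\hat\partial\psi(t)$ with $s>\mu$. Any functional with value $s$ at $b-a$ belongs to $\partial_L\varphi(a+t(b-a))$ for $L:=\mathbf R(b-a)$. Now apply Theorem 3.4.

(ii) Let $a$ be the boundary point and take $b\notin\Omega$ with $\|b-a\|\le\varepsilon/2$. Apply (i) to $\delta(\cdot,\Omega)$ with $\mu=\|b-a\|$ and tolerance $\varepsilon/2$. The resulting functional has norm greater than one, so it remains an $\varepsilon$-normal after normalization. $\square$

3.7. *Remarks.* (a) For convex $\Omega$ one has $\hat N_\varepsilon=\hat N_0+\varepsilon B^*$, so (ii) gives the Bishop–Phelps theorem on the density of support points. In an Asplund space, (ii) and [19, Corollary 2.8] give the nonconvex density theorem [19, Corollary 3.4]. Weak compactness of the set was used earlier as a substitute for reflexivity by Borwein and Strojwas [4]. No compactness is assumed here.

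(b) Decoupling by a penalty is a standard device [2, 18], as is the transfer of subgradients from an infimal convolution by Ekeland's principle. The use of finite dimensional subspaces is due to Ioffe. The proof above differs in using an Asplund seminorm instead of the norm as the penalty.

(c) Sequential weak semicontinuity is not enough. The function $-\|\cdot\|$ on $\ell^1$ is weakly sequentially continuous and has no $\varepsilon$-subgradients for $\varepsilon<1$.

### 4. ADMISSIBLE SETS AND CONNECTIONS WITH APPROXIMATE NORMALS

To replace nets by sequences we need bounded $\varepsilon$-normals. Closedness in $\mathfrak a$ alone does not provide them (Example 7.2), so we require an exact penalty.

**4.1. Definition.** A closed set $\Omega$ is *admissible* at $\bar x\in\Omega$ if there is a function $\rho$, Lipschitz around $\bar x$ and approximately $\mathfrak a$-l.s.c. at $\bar x$, such that near $\bar x$ one has $\rho\ge\operatorname{dist}(\cdot,\Omega)$ and $\rho=0$ on $\Omega$. An l.s.c. function $\varphi$ is *admissible* at $\bar x$ if its epigraph is admissible at $(\bar x,\varphi(\bar x))$.

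Recall from [3] that $\Omega$ is *compactly epi-Lipschitzian* (CEL) around $\bar x$ if there are a neighborhood $U$ of $\bar x$ and a compact set $S$ such that
$$\Omega\cap U+tB\subset\Omega+tS\quad\text{for all small } t>0.\tag{4.1}$$
A function is CEL if its epigraph is. In Asplund spaces this property is equivalent to the normal compactness used in [19]; see [14].

For a subspace $K\subset X$ put
$$d_K(x):=\inf\{\|k\|\mid k\in K,\ x+k\in\Omega\}.$$
Thus $d_X=\operatorname{dist}(\cdot,\Omega)$, and
$$d_K(x)\le d_K(x+k)+\|k\|\quad\forall k\in K.\tag{4.2}$$
The next fact is essentially in Ioffe [14].

**4.2. Lemma.** *If $\Omega$ is closed and CEL around $\bar x$, then $d_K$ is Lipschitz around $\bar x$ for some finite dimensional $K$.*

*Proof.* Take a finite set $F$ with $S\subset F+\frac12B$. Put $K:=\operatorname{span}F$ and $c:=\max_{f\in F}\|f\|$. Let $x_0$ be near $\bar x$ and let $t>\operatorname{dist}(x_0,\Omega)$ be small. Repeated use of (4.1) gives $f_j\in F$ such that
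$$x_{j+1}:=x_j-2^{-j}tf_j\in\Omega+2^{-j-1}tB.$$
The points of $\Omega$ involved stay in $U$, because $\|x_j-x_0\|\le2ct$. The limit of $x_j$ lies in $\Omega$, so $d_K\le2c\operatorname{dist}(\cdot,\Omega)$ near $\bar x$.

Now let $x,x'$ be near $\bar x$ and let $k$ attain $d_K(x)$. By (4.2),
$$d_K(x')\le\|k\|+d_K(x'+k)\le d_K(x)+2c\|x'-x\|.\qquad\square$$

**4.3. Proposition.** *A closed set $\Omega$ is admissible at $\bar x\in\Omega$ in each of the following cases:*

(a) *$X$ is Asplund, or $\Omega$ is convex;*

(b) *$\Omega\cap B_r(\bar x)$ is weakly compact, or weak-star compact if $X$ is a dual space, for some $r>0$;*

(c) *$\Omega$ is CEL around $\bar x$, and $\Omega\cap B_r(\bar x)$ is $\mathfrak a$-closed for some $r>0$;*

(d) *$\Omega$ is the epigraph of a locally Lipschitz function that is approximately $\mathfrak a$-l.s.c. at the corresponding point;*

(e) *$\Omega$ is the graph of a locally Lipschitz mapping $\Phi$ that is continuous on bounded sets from $\mathfrak a$ to the weak topology.*

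*Admissibility is preserved by finite products, by finite unions of sets admissible at the same point, and by $C^1$ diffeomorphisms.*

*Proof.* In (a) take $\rho=\operatorname{dist}(\cdot,\Omega)$. In (b) take the distance to $\Omega\cap B_r(\bar x)$, which is weakly l.s.c. by compactness.

In (c) take $d_K$ from Lemma 4.2. Let $x_\nu\to u$ in $\mathfrak a$ within a small ball around $\bar x$, and let $k_\nu$ attain $d_K(x_\nu)$. Every subnet has a further subnet along which $k_\nu\to k$ in norm, and then $u+k\in\Omega$. Hence $d_K(u)\le\liminf d_K(x_\nu)$.

In (d) take $\max\{\varphi(x)-\mu,0\}$, and in (e) take $\|y-\Phi(x)\|$. The last assertion follows from Proposition 2.4 by taking sums, minima, and multiples of compositions of the penalties. $\square$

The following lemma provides the bound we need. The idea is to truncate the decoupling seminorm at the Lipschitz modulus of the penalty.

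**4.4. Lemma.** *Let $\Omega$ be admissible at $\bar x$ and let $d_K$ be Lipschitz around $\bar x$. Then there is $M$ with the following property. For every $x^*\in\partial_Ad_K(\bar x)$, finite dimensional $L$, and $\gamma\in(0,1)$, there are $x\in\Omega\cap B_\gamma(\bar x)$ and $u^*\in\hat N_\gamma(x;\Omega)$ with*
$$\|u^*\|\le M,\qquad\|(u^*-x^*)|_L\|\le\gamma.$$

*Proof.* The function $d_K$ is Lipschitz and vanishes on $\Omega$. After multiplying $\rho$ by a constant, we may therefore assume that $d_K\le\rho$ near $\bar x$. Let $M>0$ be a Lipschitz modulus of $\rho$. Put $\varepsilon:=\gamma/28$ and choose $R\le\gamma$ so that these properties, those of Definition 4.1, and (2.3) for $\rho$ hold on $B_R(\bar x)$.

By (2.1) there are $a\in U_{R/8}(d_K,\bar x)$ and $r\in(0,R/8]$ with
$$d_K(a+l)\ge d_K(a)+\langle x^*,l\rangle-\varepsilon r\quad\forall l\in L\cap rB.$$
Take $\omega\in\Omega\cap(a+K)$ with $\|\omega-a\|\le d_K(a)+\varepsilon r$. Then $B_{3r}(\omega)\subset B_R(\bar x)$, and (4.2) gives
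$$\rho(\omega+l)\ge d_K(\omega+l)\ge\langle x^*,l\rangle-2\varepsilon r\quad\forall l\in L\cap rB.$$
If $h\to l$ in $\mathfrak a$ within $3rB$, then by (2.3) the lower limit of $\rho(\omega+h)$ is at least $\rho(\omega+l)-4\varepsilon r$. Lemma 3.3 thus gives an Asplund seminorm $p$ with
$$\rho(\omega+h)+p(h-l)\ge\langle x^*,l\rangle-7\varepsilon r\quad\forall h\in3rB,\ l\in L\cap rB.\tag{4.3}$$

Put $q(v):=\inf_w\{p(v-w)+M\|w\|\}$. This is a seminorm with $q\le p$ and $q\le M\|\cdot\|$. When $\|v\|\le2r$, the infimum may be restricted to $\|w\|\le2r$.

Let $h\in rB$ with $\omega+h\in\Omega$, let $l\in L\cap rB$, and let $\|w\|\le2r$. Then $\rho(\omega+h-w)\le M\|w\|$, so (4.3) at the point $h-w$ yields
$$M\|w\|+p(h-l-w)\ge\langle x^*,l\rangle-\gamma r/4.$$
Taking the infimum over $w$, we see that $q$ and $f:=\delta(\omega+\cdot,\Omega)$ satisfy (3.3). Lemma 3.2 gives $x=\omega+h$ and $u^*\le q$, whence $\|u^*\|\le M$. $\square$

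Define
$$S_k^M:=MB^*\cap\bigcup\{\hat N_{1/k}(x;\Omega)\mid x\in\Omega\cap B_{1/k}(\bar x)\},\qquad N^b(\bar x;\Omega):=\bigcup_{M>0}\bigcap_k\mathrm{cl}^*S_k^M.$$
Thus $N^b$ is the analogue of $N$ for bounded nets. One always has $N\subset N^b$. By Proposition 2.1(iii), $N=N^b$ in subspaces of WCG spaces.

Suppose that near $\bar x$ a Lipschitz function $g$ vanishes on $\Omega$ and satisfies $g\ge\operatorname{dist}(\cdot,\Omega)$. We claim that
$$N^b(\bar x;\Omega)\subset\bigcup_{\lambda>0}\lambda\,\partial_Ag(\bar x).\tag{4.4}$$
Indeed, let $x^*\in\hat N_\varepsilon(x;\Omega)$. For $u\to x$ choose $\omega\in\Omega$ with $\|u-\omega\|\le\operatorname{dist}(u,\Omega)+\|u-x\|^2$. Splitting $u-x$ at $\omega$, we get
$$\langle x^*,u-x\rangle\le(\|x^*\|+\varepsilon)\operatorname{dist}(u,\Omega)+\varepsilon\|u-x\|+o(\|u-x\|).$$
So $x^*\in\tilde\partial_\varepsilon(\lambda g)(x)$ whenever $\lambda\ge\|x^*\|+\varepsilon$ and $x$ is near $\bar x$. Now (4.4) follows from (2.2).

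**4.5. Theorem.** (i) *In any Banach space, if $\Omega$ is admissible at $\bar x$, then $N^b(\bar x;\Omega)=\check N_G(\bar x;\Omega)$.*

(ii) *If, in addition, $X$ is a subspace of a WCG space, then*
$$N(\bar x;\Omega)=\check N_G(\bar x;\Omega),\qquad N_C(\bar x;\Omega)=\mathrm{cl}^*\operatorname{co}N(\bar x;\Omega).$$
*Moreover, $\partial_Ad_K(\bar x)\subset N(\bar x;\Omega)$ whenever $d_K$ is Lipschitz around $\bar x$.*

(iii) *If $X$ is a subspace of a WCG space, and $\varphi$ is Lipschitz around $\bar x$ and approximately $\mathfrak a$-l.s.c. there, then $\partial\varphi(\bar x)=\partial_A\varphi(\bar x)\ne\emptyset$.*

*Proof.* Lemma 4.4 says that $\partial_Ad_K(\bar x)\subset N^b(\bar x;\Omega)$. With $K=X$ and (4.4), this proves (i). Assertion (ii) follows from $N=N^b$ and from Proposition 2.1(ii) applied to the distance function. For (iii), the sets in (3.4) are bounded for small $\gamma$, so Proposition 2.1(iii) applies. $\square$

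4.6. *Remark.* In an Asplund space the semicontinuity and admissibility assumptions hold automatically. Assertions (ii) and (iii) then give the WCG cases of [19, Theorems 8.11(i) and 9.2].

### 5. EXTREMAL PRINCIPLE, SUM RULES, AND CHAIN RULES

We now derive the exact calculus. The metric argument in the next proof follows Ioffe [13, 14] and Jourani and Thibault [16]. Theorem 4.5 allows us to state both its hypothesis and its conclusion in terms of the sequential normal cone.

**5.1. Theorem.** *Let $X$ be a subspace of a WCG space. Let $\Omega_1$ and $\Omega_2$ be admissible at $\bar x\in\Omega_1\cap\Omega_2$, and let $\Omega_1$ be CEL around $\bar x$.*

(i) *Suppose that $\bar x$ is locally extremal, i.e., $(\Omega_1-a_{1k})\cap(\Omega_2-a_{2k})\cap U=\emptyset$ for a neighborhood $U$ of $\bar x$ and sequences $a_{ik}\to0$. Then there is $x^*\ne0$ in $N(\bar x;\Omega_1)\cap(-N(\bar x;\Omega_2))$.*

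(ii) *If $N(\bar x;\Omega_1)\cap(-N(\bar x;\Omega_2))=\{0\}$, then $\Omega_1\cap\Omega_2$ is admissible at $\bar x$ and*
$$N(\bar x;\Omega_1\cap\Omega_2)\subset N(\bar x;\Omega_1)+N(\bar x;\Omega_2).$$

*Proof.* Let $d_1$ be the function $d_K$ of Lemma 4.2 for $\Omega_1$, with Lipschitz modulus $m$. Let $d_2:=\operatorname{dist}(\cdot,\Omega_2)$. Assume the qualification condition in (ii). We claim that there are $\kappa,s>0$ such that
$$\operatorname{dist}(x,(\Omega_1-a)\cap\Omega_2)\le\kappa\,d_1(x+a)\quad\forall x\in\Omega_2\cap B_s(\bar x),\ a\in sB.\tag{5.1}$$

Suppose not, and let $x_k,a_k$ violate (5.1) with $\kappa=k$ and $s=k^{-2}$. For large $k$, Ekeland's principle gives $u_k\in\Omega_2$ with
$$\|u_k-x_k\|\le k\,d_1(x_k+a_k)\le2m/k$$
that locally minimizes $d_1(\cdot+a_k)+k^{-1}\|\cdot-u_k\|$ on $\Omega_2$. Then $u_k\to\bar x$, and the violation of (5.1) forces $u_k+a_k\notin\Omega_1$. By exact penalization, $u_k$ is an unconstrained local minimizer of
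$$d_1(\cdot+a_k)+k^{-1}\|\cdot-u_k\|+(m+1)d_2.$$
Proposition 2.1(ii) gives
$$x_k^*\in\partial_Ad_1(u_k+a_k),\qquad y_k^*\in(m+1)\partial_Ad_2(u_k),\qquad\|x_k^*+y_k^*\|\le1/k.$$

At every point near $\bar x$ outside $\Omega_1$, the function $d_1$ decreases at unit rate along some unit vector of $K$. Hence (2.1) with $L=K$ gives $\|x_k^*|_K\|\ge1$. Since $K$ is finite dimensional, the bounded sequence $x_k^*$ has a weak-star cluster point $x^*\ne0$. By Theorem 4.5(ii),
$$x^*\in\partial_Ad_1(\bar x)\subset N(\bar x;\Omega_1),\qquad-x^*\in(m+1)\partial_Ad_2(\bar x)\subset N(\bar x;\Omega_2).$$
This contradicts the qualification condition and proves (5.1).

To prove (i), suppose that no such $x^*$ exists. Apply (5.1) with $x=\bar x$ and $a=a_{1k}-a_{2k}$. We obtain points $w_k\to\bar x$ with $w_k-a_{2k}\in(\Omega_1-a_{1k})\cap(\Omega_2-a_{2k})$, contrary to extremality.

To prove (ii), apply (5.1) with $a=0$ at a point of $\Omega_2$ within distance $2d_2(x)$ of $x$. This gives a constant $c$ with
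$$\operatorname{dist}(\cdot,\Omega_1\cap\Omega_2)\le c(d_1+d_2)\quad\text{near }\bar x.$$
If $\rho_1,\rho_2$ are penalties for $\Omega_1,\Omega_2$, then $c(m\rho_1+\rho_2)$ is a penalty for their intersection. The inclusion follows from (4.4) with $g=c(d_1+d_2)$, Proposition 2.1(ii), and Theorem 4.5(ii). $\square$

Since the intersection is again admissible, (ii) extends by induction to $n$ admissible sets of which all but one are CEL. The qualification condition then says that normals $x_i^*\in N(\bar x;\Omega_i)$ with zero sum must all vanish.

**5.2. Theorem.** *Let $X$ and $Y$ be subspaces of WCG spaces.*

(i) *Let $\varphi_1,\dots,\varphi_n$ be l.s.c. functions on $X$ that are admissible at $\bar x$, and let all but one of them be CEL there. Assume that*
$$\big[x_i^*\in\partial^\infty\varphi_i(\bar x),\ x_1^*+\dots+x_n^*=0\big]\Longrightarrow x_1^*=\dots=x_n^*=0.\tag{5.2}$$
*Then*
$$\partial\Big(\sum_i\varphi_i\Big)(\bar x)\subset\sum_i\partial\varphi_i(\bar x),\qquad\partial^\infty\Big(\sum_i\varphi_i\Big)(\bar x)\subset\sum_i\partial^\infty\varphi_i(\bar x).$$

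(ii) *Let $\Phi:X\to Y$ be continuous, with graph admissible at $(\bar x,\bar y)$, where $\bar y=\Phi(\bar x)$. Let $\varphi$ be an l.s.c. function on $Y$ that is admissible and CEL at $\bar y$. Assume that no nonzero $y^*\in\partial^\infty\varphi(\bar y)$ satisfies $0\in D^*\Phi(\bar x)(y^*)$. Then*
$$\partial(\varphi\circ\Phi)(\bar x)\subset\bigcup\{D^*\Phi(\bar x)(y^*)\mid y^*\in\partial\varphi(\bar y)\}.$$

*Proof.* We use a direct consequence of the definitions. Let a bounded linear operator $A$ map $E$ into $F$, and let $\bar e\in E$. Suppose that every sequence in $F$ converging to $A\bar e$ is the image of a sequence in $E$ converging to $\bar e$. Since $A^*$ sends $\varepsilon$-normals to $\|A\|\varepsilon$-normals,
$$A^*N(A\bar e;F)\subset N(\bar e;E).\tag{5.3}$$

(i) Put $E_i:=\{(x,\mu)\in X\times\mathbf R^n\mid\mu_i\ge\varphi_i(x)\}$ and $\bar e:=(\bar x,\varphi_1(\bar x),\dots,\varphi_n(\bar x))$. These sets are admissible at $\bar e$, and all but one are CEL. Every element of $N(\bar e;E_i)$ has the form $(x_i^*,-\lambda_ie_i)$, where $e_i$ is the $i$th unit vector and $(x_i^*,-\lambda_i)$ is normal to $\operatorname{epi}\varphi_i$. So (5.2) implies the qualification condition for the $E_i$.

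The operator $A(x,\mu):=(x,\sum\mu_i)$ maps $E:=\bigcap E_i$ onto $F:=\operatorname{epi}\sum\varphi_i$. If $(x_k,\nu_k)\to A\bar e$ in $F$, then lower semicontinuity forces $\varphi_i(x_k)\to\varphi_i(\bar x)$ for each $i$. Hence (5.3) applies. For $(x^*,-\lambda)\in N(A\bar e;F)$, Theorem 5.1 gives
$$(x^*,-\lambda,\dots,-\lambda)\in\sum_iN(\bar e;E_i).$$
The cases $\lambda=1$ and $\lambda=0$ are the two inclusions.

(ii) Argue in the same way with $E_1:=X\times\operatorname{epi}\varphi$, $E_2:=\operatorname{gph}\Phi\times\mathbf R$, and $A(x,y,\mu):=(x,\mu)$. The hypothesis gives the qualification condition for $E_1,E_2$, and the continuity of $\Phi$ gives (5.3). If $x^*\in\partial(\varphi\circ\Phi)(\bar x)$, we obtain
$$(x^*,0,-1)=(0,y^*,-1)+(x^*,-y^*,0)$$
with $y^*\in\partial\varphi(\bar y)$ and $x^*\in D^*\Phi(\bar x)(y^*)$. $\square$

Lipschitz functions are CEL and have trivial singular subdifferential [19, Proposition 2.5]. Proposition 4.3 therefore gives the following special case.

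**5.3. Corollary.** *Let $X$ be a subspace of a WCG space, for instance a separable Banach space. Let $\varphi_1$ be locally Lipschitz and weakly l.s.c. on bounded sets. Let $\varphi_2$ be either another such function or an l.s.c. convex function finite at $\bar x$. Then*
$$\partial(\varphi_1+\varphi_2)(\bar x)\subset\partial\varphi_1(\bar x)+\partial\varphi_2(\bar x).$$

5.4. *Remark.* Theorems 5.1 and 5.2 correspond to Theorem 3.6, Corollary 4.5, Theorem 4.1, and formula (6.15) of [19].

### 6. NECESSARY AND SUFFICIENT CONDITIONS

The Asplund property plays two roles in [19]. It provides subgradients, and it provides convergent subsequences. The two theorems of this section separate these roles and give the exact condition for each.

**6.1. Theorem.** *Let $X$ be a Banach space and let $\tau$ be a locally convex topology coarser than the norm topology. The following are equivalent:*

(a) *$\tau\subset\mathfrak a$.*

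(b) *Formula (3.4) holds for every $\tau$-l.s.c. function at every point of its domain.*

(c) *Every $\tau$-continuous concave Lipschitz function has, for each $\varepsilon>0$, a Fréchet $\varepsilon$-subgradient at some point.*

*If $X$ is a subspace of a WCG space, they are also equivalent to:*

(d) *$\partial(\varphi_1+\varphi_2)\subset\partial\varphi_1+\partial\varphi_2$ everywhere, for all $\tau$-l.s.c. Lipschitz functions $\varphi_1,\varphi_2$.*

*Proof.* Corollary 3.5 gives (a)$\Rightarrow$(b), and the nonemptiness of $\partial_A$ gives (b)$\Rightarrow$(c). Theorem 5.2 gives (a)$\Rightarrow$(d). Applying (d) to $\varphi$ and $-\varphi$ gives (c).

Assume (c) and let $p$ be a $\tau$-continuous seminorm. Let $J$ be the canonical operator from $X$ into the completion of $(X/\ker p,p)$, so that $J^*(B^*)=\{x^*\mid x^*\le p\}$. Let $D$ be a nonempty subset of $J^*(B^*)$. Its support function $\sigma$ satisfies $|\sigma(x)-\sigma(x')|\le p(x-x')$. By (c) applied to $-\sigma$, there are $x$, $u^*$, and $s>0$ with
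$$\sigma(x+h)\le\sigma(x)+\langle u^*,h\rangle+2\varepsilon s\quad\forall h\in sB.$$
If $x^*\in D$ and $\langle x^*,x\rangle>\sigma(x)-\varepsilon s$, then $\langle x^*-u^*,h\rangle\le3\varepsilon s$ for all $h\in sB$. Thus $D$ has a weak-star slice of diameter at most $6\varepsilon$. By Proposition 2.1(iv), $J$ factors through an Asplund space. Hence $p=\|J\cdot\|$ is an Asplund seminorm, which proves (a). $\square$

**6.2. Theorem.** *For $X$ and $\tau$ as in Theorem 6.1, the following are equivalent:*

(a) *$\tau\subset\mathfrak a$, and every bounded sequence of $\tau$-continuous linear functionals has a weak-star convergent subsequence.*

(b) *$\partial_A\varphi(x)=\mathrm{cl}^*\partial\varphi(x)$ for all $\tau$-l.s.c. Lipschitz functions $\varphi$ and all $x$.*

(c) *$\partial_C\varphi(x)=\mathrm{cl}^*\operatorname{co}\partial\varphi(x)$ for all $\tau$-l.s.c. Lipschitz functions $\varphi$ and all $x$.*

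*Proof.* Assume (a), let $x^*\in\partial_A\varphi(x)$, and fix a finite dimensional $L$. Theorem 3.4 with $\gamma=1/k$ gives a bounded sequence of $\tau$-continuous $1/k$-subgradients. A subsequence converges weak-star to an element of $\partial\varphi(x)$ that agrees with $x^*$ on $L$. Together with (2.2), this proves (b). Proposition 2.1(ii) gives (b)$\Rightarrow$(c).

Assume (c). Then $\partial\varphi(x)\ne\emptyset$ for the functions in question, so $\tau\subset\mathfrak a$ by Theorem 6.1. Suppose that $z_n\in B^*$ are $\tau$-continuous and have no weak-star convergent subsequence. They do not tend weak-star to $0$, so after passing to a subsequence there is $v$ with $\langle z_n,v\rangle\ge1$ for all $n$. Put
$$\theta_n(t):=\min\{\max\{t-1/n,0\},1/n\},\qquad u(x):=\max_n\theta_n(\langle z_n,x\rangle).$$
The function $u$ is Lipschitz. It is $\tau$-continuous as a uniform limit of finite maxima. Since $u(0)=0$ and $u(2v/n)\ge1/n$, we have $\partial_C(-u)(0)\ne\{0\}$.

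Let $-x_k^*\in\tilde\partial_{\varepsilon_k}(-u)(x_k)$, where $x_k\to0$, $\varepsilon_k\downarrow0$, and $x_k^*\to x^*$ weak-star. We can choose indices $n_k\to\infty$ that attain the maximum $u(x_k)$. Indeed, if $u(x_k)>0$, a maximizing index satisfies $1/n<\|x_k\|$, and if $u(x_k)=0$, every index is maximizing.

For $h\in\ker z_{n_k}$ we have $u(x_k+h)\ge u(x_k)$. So the restriction of $x_k^*$ to this kernel has norm at most $\varepsilon_k$. By the Hahn–Banach theorem, $\|x_k^*-\beta_kz_{n_k}\|\le\varepsilon_k$ for some numbers $\beta_k$, and evaluation at $v$ shows that they are bounded. A nonzero cluster point of $\beta_k$ would give a weak-star convergent subsequence of $z_n$. Hence $\beta_k\to0$ and $x^*=0$. Thus $\partial(-u)(0)\subset\{0\}$, which contradicts (c). $\square$

**6.3. Corollary.** *The formula $\partial_C\varphi=\mathrm{cl}^*\operatorname{co}\partial\varphi$ holds*

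(i) *for all weakly l.s.c. Lipschitz functions on $X$ if and only if $B^*$ is weak-star sequentially compact;*

(ii) *for all weak-star l.s.c. Lipschitz functions on $X=Z^*$ if and only if $Z$ contains no isomorphic copy of $\ell^1$.*

*Proof.* Both topologies are contained in $\mathfrak a$. In (ii), condition (a) of Theorem 6.2 says that every bounded sequence in $Z$ has a weakly Cauchy subsequence. By Rosenthal's theorem [24], this holds exactly when $Z$ contains no copy of $\ell^1$. $\square$

### 7. THREE EXAMPLES

In this section products carry the sum norm, $e_n$ denotes a unit vector of $\ell^1$, and $s_n(x):=\sum_{j\le n}|x_j|$. Let $(a,b)\in\tilde\partial_\varepsilon\varphi(x,w)$ with $\varepsilon>0$. Averaging the subgradient inequality over two signs, we have for all small $h$ and $v$
$$\max_\pm\varphi(x\pm h,w+v)-\varphi(x,w)\ge\langle b,v\rangle-2\varepsilon(\|h\|+\|v\|).\tag{7.1}$$

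The first example shows that one cannot take $\varepsilon=0$ in our results, in contrast with [19, Theorem 2.9].

**7.1. Example.** *There is a weakly l.s.c. Lipschitz function on $\ell^1$ that has no Fréchet subgradient at any point.*

*Proof.* Put $\theta(t):=\operatorname{dist}(t,4\mathbf Z-1)-1$ and $\phi(s):=s/(2+2s)$. On $E:=\ell^1\times c_0$ define
$$g(x,w):=\sup_n[\theta(w_n)-\phi(s_n(x))].$$
This function is weakly l.s.c. and has Lipschitz modulus $1$. Since $\theta(0)=0$, it satisfies $-\frac12<-\phi(\|x\|)\le g(x,w)\le1$. We claim that $\|b\|\ge1$ whenever $(a,b)\in\hat\partial g(x,w)$.

Let $t>0$ and $\Delta:=\phi(\|x\|+t)-\phi(\|x\|)\le t$. For each $N$ choose $v\in c_0$, supported on $\{n<N\}$, such that $\|v\|\le\Delta$ and
$$\theta(w_n+v_n)=\max\{\theta(w_n)-\Delta,-1\}\quad\text{for } n<N.$$
At the points $(x\pm te_N,w+v)$, the terms with $n<N$ are at most $g(x,w)-\Delta$. As $N\to\infty$, the terms with $n\ge N$ are uniformly at most
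$$-\phi(\|x\|+t)+o(1)\le g(x,w)-\Delta+o(1).$$
For any $\varepsilon>0$ and small $t$, (7.1) therefore gives $\|b\|\Delta\ge\Delta-4\varepsilon t$. Since $\Delta/t\to\phi'(\|x\|)>0$ as $t\downarrow0$, the claim follows.

Let $X$ be the $\ell^1$-sum of countably many copies of $E$, and put $\varphi(z):=\sum_k2^{-k}g(2^kz_k)$. This function is Lipschitz and weakly l.s.c. Suppose that $z^*\in\hat\partial\varphi(z)$. Its $k$th component lies in $\hat\partial g(2^kz_k)$ and so has norm at least $1$. Choose $t>0$ with
$$\varphi(z+h)-\varphi(z)\ge\langle z^*,h\rangle-t/4\quad\forall h\in tB.$$
Take $h\in tB$ in the $k$th summand with $\langle z^*,h\rangle\ge t/2$. We get $2^{1-k}\ge t/4$ for every $k$, which is impossible.

Finally, $X$ is separable, so there is a quotient map $Q:\ell^1\to X$. A Fréchet subgradient of $\varphi\circ Q$ vanishes on $\ker Q$. Since $Q$ is open, it would induce a Fréchet subgradient of $\varphi$. Hence $\varphi\circ Q$ is the required function. $\square$

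The next example shows that admissibility in Theorem 5.2 cannot be replaced by weak semicontinuity.

**7.2. Example.** *On a space isometric to $\ell^1$ there is a function $\varphi$, weakly l.s.c. on bounded sets, such that $0\in\partial(\varphi+\|\cdot\|)(0)$ while $\partial\varphi$ is empty everywhere.*

*Proof.* In $\ell^1(\mathbf N^2)\times\ell^1(\mathbf N^2)$ consider the closed convex cone
$$C:=\{(x,w)\mid w_{jn}\ge4^{-j}|x_{jn}|\ \ \forall j,n\},$$
and put
$$\varphi(x,w):=-\sum_{j,n}2^{-j}|x_{jn}|+\delta((x,w),C).$$
For each $j$,
$$-\sum_n|x_{jn}|=4^j\sum_n(w_{jn}-4^{-j}|x_{jn}|)-4^j\sum_nw_{jn}.$$
On $C$ the first series has nonnegative weakly continuous terms, and the second is a continuous linear functional. So this expression is weakly l.s.c. on $C$. The series over $j$ converges uniformly on bounded sets, which proves the semicontinuity of $\varphi$. Also $\varphi+\|\cdot\|$ attains its minimum at $0$.

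Let $(a,b)\in\tilde\partial_\varepsilon\varphi(x,w)$. Use (7.1) with $h=te_{jn}$ and $v=4^{-j}te_{jn}$, and let $n\to\infty$. This gives $\|b\|\ge2^j-4^{j+1}\varepsilon$ for every $j$. Hence every sequence of $\varepsilon_k$-subgradients with $\varepsilon_k\downarrow0$ is unbounded and cannot converge weak-star. $\square$

The last example shows that the WCG assumption in Section 5 cannot be weakened to weak-star sequential compactness of the dual ball.

**7.3. Example.** *There is an Asplund space $W$ such that the sum rule fails on $\ell^1\times W$ for two weakly l.s.c. Lipschitz functions, one of them convex. The dual ball of $\ell^1\times W$ is weak-star sequentially compact.*

*Proof.* There is a family $(g_\alpha)$ of increasing functions from $\mathbf N$ to $\mathbf N$ that is well ordered by eventual domination and has no upper bound in that order; see [6]. It has the following property:

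$(*)$ if $k_j\to\infty$ and $N_j\in\mathbf N$, then some $\alpha$ satisfies $g_\alpha(k_j)\ge N_j$ for infinitely many $j$.

To see this, pass to a strictly increasing subsequence of $k_j$. If $(*)$ failed, the function equal to $N_j$ on $(k_{j-1},k_j]$ would eventually dominate every $g_\alpha$.

Let $\chi_\alpha$ be the characteristic function of $\{(k,n)\mid n\le g_\alpha(k)\}$, and let $W$ be the closed span of the $\chi_\alpha$ in $\ell^\infty(\mathbf N^2)$. These sets are well ordered by inclusion modulo finite sets. Countably many of them, together with the finite sets, therefore generate a Boolean algebra with a countable Stone space. Thus every separable subspace of $W$ embeds in the space of continuous functions on a countable compact set, and so has separable dual. Hence $W$ is Asplund. The dual balls of $W$ and $\ell^1$ are weak-star sequentially compact, and so is that of their product.

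Define
$$\varphi(x,w):=\sup_{k,n}[w_{kn}-s_n(x)-1/k],\qquad\psi(x,w):=\|x\|.$$
Both functions are Lipschitz and weakly l.s.c. For $w\in W$ and fixed $k$ we have $w_{kn}\to0$ as $n\to\infty$. Hence $\varphi+\psi\ge0$, with equality at the origin, and $0\in\partial(\varphi+\psi)(0)$. Elements of $\partial\psi(0)$ have zero $W^*$-component. It remains to show that elements of $\partial\varphi(0)$ do not.

Let $(a_j,b_j)\in\tilde\partial_{\varepsilon_j}\varphi(x^j,w^j)$, where $\varepsilon_j\downarrow0$ and $\delta_j:=\|x^j\|+\|w^j\|\to0$. Choose $t_j\in(0,1/j]$ so that (7.1) holds for $\|h\|,\|v\|\le t_j$. Choose $N_j$ with $|x^j_{N_j}|\le t_j/4$, and let $k_j$ be the least integer with $1/k_j<2\delta_j+t_j$. Then $k_j\to\infty$. Take $\alpha$ from $(*)$ and consider $j$ with $g_\alpha(k_j)\ge N_j$.

We estimate the terms defining $\varphi$ at the points $(x^j\pm t_je_{N_j},\,w^j-t_j\chi_\alpha)$.

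- A term with $k<k_j$ is at most $\delta_j-1/k\le-\delta_j-t_j\le\varphi(x^j,w^j)-t_j$.
- A term with $k\ge k_j$ and $n<N_j$ has decreased by $t_j$, because $\chi_\alpha(k,n)=1$.
- A term with $n\ge N_j$ has decreased by at least $t_j/2$, because $s_n$ has increased by that much.

So $\varphi$ decreases by at least $t_j/2$ at both points, and (7.1) gives $\langle b_j,\chi_\alpha\rangle\ge\frac12-4\varepsilon_j$. This holds for infinitely many $j$, so $b_j$ does not converge weak-star to $0$. Therefore $0\notin\partial\varphi(0)+\partial\psi(0)$. $\square$
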